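# Short Proofs of the Feige–Singh Bounds for Traveling Salesperson Tours and Paths in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a complete directed graph on $n\ge 3$ vertices whose nonnegative edge weights satisfy the triangle inequality. The asymmetric traveling salesperson problem (ATSP) asks for a lightest Hamiltonian cycle. Its path version (ATSPP) asks for a lightest Hamiltonian path between two given vertices.

Feige and Singh proved that ATSP can be approximated within $\frac23\log_2 n$ in polynomial time. We give a self-contained proof of about one page. A single flow rounding replaces the decomposition theorem of Kaplan et al. on which their proof rests, and an Euler tour replaces their case analysis of cycle covers. Their potential function is not needed, because the algorithm can afford to recurse on both of its options. We also shorten the analysis of their reduction from ATSPP to ATSP, which loses a factor of $2+\epsilon$ and runs in polynomial time for fixed $\epsilon>0$.

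## 1 Introduction

An instance of ATSP is a complete directed graph $G=(V,E)$ on $n$ vertices, without loops, with nonnegative rational weights satisfying $w(u,v)+w(v,y)\ge w(u,y)$. We call such a graph a *directed metric*. The goal is a Hamiltonian cycle of minimum weight. By the triangle inequality, skipping a vertex never makes a walk heavier, so it suffices to find a light closed walk through all vertices. Skipping vertices is called *shortcutting*.

Frieze, Galbiati and Maffioli [5] obtained the approximation ratio $\log_2 n$ by computing a lightest cycle cover, keeping one vertex of each cycle, and recursing. The leading constant was lowered to $0.999$ by Bläser [2], to about $0.842$ by Kaplan, Lewenstein, Shafrir and Sviridenko [7], and to $2/3$ by Feige and Singh [4]. Our main purpose is to give a simple proof of this last result.

**Theorem 1 ([4]).** *There is a deterministic polynomial time algorithm that, in any directed metric on $n\ge3$ vertices, finds a Hamiltonian cycle of weight at most $\frac23\log_2 n\cdot OPT$. Here $OPT$ is the least weight of a Hamiltonian cycle.*

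The condition $n\ge 3$ only excludes trivial instances, for which the stated ratio is below 1.

Better ratios are now known. Asadpour et al. [1] achieved $O(\log n/\log\log n)$, and Svensson, Tarnawski and Végh [11] achieved a constant. The constant was improved by Traub and Vygen [12, 13], by Vygen [14], and by Hajiaghayi and Yun [6], who report about $12.26$. These results have considerably longer proofs, and we use none of them.

We keep the outline of [4]: find a light 2-regular multigraph, split it into two Eulerian parts, and recurse. Each of the three steps gets a new and shorter argument.

1. In [4] the multigraph is supplied by the main result of [7], which scales a linear programming solution to a regular multigraph and then decomposes it. We show that rounding twice that solution to an integer flow already suffices (Lemma 2). Flow rounding is a standard tool, used for ATSP in [1] among other places, but we have not seen it applied to this step.
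2. In [4] the split is found by comparing two cycle covers, in a case analysis that involves their intersection graph. We read it off an Euler tour (Lemma 3).
3. In [4] one part is selected by a logarithmic potential, whose analysis is a nonlinear optimization problem. We recurse on both parts and add the two bounds. This takes at most $n$ calls in total.

Beyond these arguments we need only Euler's theorem and the polynomial time solvability of linear programs and of integer minimum cost flows.

In ATSPP we are also given distinct vertices $s$ and $t$, and we seek a lightest Hamiltonian path from $s$ to $t$. Chekuri and Pál [3] gave the first logarithmic ratio. Building on their augmentation lemma, Feige and Singh proved a general reduction.

**Theorem 2 ([4]).** *Fix $\epsilon>0$, and suppose that ATSP has a polynomial time $\alpha$-approximation algorithm, where $\alpha$ may depend on $n$. Then in any directed metric one can find, in polynomial time, a Hamiltonian $s$–$t$ path of weight at most $(2+\epsilon)\alpha\cdot OPT$. Here $OPT$ is the least weight of such a path.*

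Köhne, Traub and Vygen [8] proved an analogue for integrality ratios. For constant $\alpha>1$, Li [9] recently improved the guarantee to $\alpha+\epsilon$, by an algorithm that runs the reduction of Theorem 2 as its first step.

Our contribution to Theorem 2 is smaller than to Theorem 1. The construction and the merging lemma are those of [4], and we only simplify the analysis. One rule replaces the two cases in the proof of the lemma, and one monotone quantity replaces the estimates on the numbers of paths and iterations. Together the two theorems give the following.

**Corollary 1 ([4]).** *For fixed $\epsilon>0$, ATSPP in directed metrics on $n\ge3$ vertices can be approximated within $(\frac43+\epsilon)\log_2 n$ in polynomial time.*

Section 2 treats paths and Section 3 treats tours. The two sections are independent.

## 2 From ATSPP to ATSP

In this section $P^*$ is an optimal Hamiltonian $s$–$t$ path and $OPT=w(P^*)$. We may assume that $n\ge3$ and that $\epsilon$ is rational. The vertices other than $s$ and $t$ are called *inner*.

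Let $P_1,\dots,P_j$ be $s$–$t$ paths whose sets of inner vertices are nonempty and pairwise disjoint. A *merge* of these paths is an $s$–$t$ path that visits exactly their vertices, and visits those of each $P_i$ in the order of $P_i$.

### 2.1 Overview

We add a return edge $(t,s)$ whose weight $g$ slightly exceeds $OPT$, and run the ATSP algorithm. Its tour may use the return edge many times. Deleting that edge leaves several $s$–$t$ paths and saves $g$ for each of them. The savings pay for merging the paths, a bounded number at a time.

**Lemma 1 ([4]).** *A lightest merge of $P_1,\dots,P_j$ has weight at most $\sum_i w(P_i)+j\cdot OPT$, and it can be found in time $n^{j+O(1)}$, up to a factor polynomial in the length of the weights.*

### 2.2 Proof of Lemma 1

Write $v<u$ if $v$ precedes $u$ on $P^*$. In that case $w(v,u)$ is at most the weight of the subpath $P^*[v,u]$.

We build a merge in rounds. The *head* of a path is its first inner vertex that no round has traversed yet. Each round begins at the smallest head, and we reach the first one from $s$ by the first edge of its path.

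Suppose a round begins on $P_i$. Let $u$ be the smallest head of the other paths, or $u=t$ if they have no heads left. Follow $P_i$ up to its last inner vertex $v$ with $v<u$, and *jump* along the edge $(v,u)$. This is possible because the head of $P_i$ is smaller than $u$. By the choice of $v$,

$$\text{all inner vertices that remain on } P_i \text{ are greater than } u. \tag{1}$$

So either $u=t$ and the merge is complete, or $u$ is now the smallest head and the next round can begin.

The edges that are not jumps are distinct edges of the given paths. Charge each jump $(v,u)$ to $P^*[v,u]$. By (1), every later jump out of the same path starts beyond $u$. Hence the jumps out of one path are charged to edge-disjoint parts of $P^*$, and they weigh at most $OPT$ together. This proves the bound.

To compute a lightest merge, describe a partial merge by the number of inner vertices it has taken from each path and by the path containing its last vertex. There are at most $jn^j$ such states. A transition appends the next vertex of some path and costs the weight of the appended edge. After adding a start state for $s$ and an end state for $t$, a lightest merge is a shortest path in this acyclic graph. ∎

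### 2.3 Algorithm for ATSPP

Let $k=1+\lceil 2/\epsilon\rceil$. The following procedure returns a Hamiltonian $s$–$t$ path for every $g\ge0$.

> **Algorithm Path$(g)$**
>
> 1. Delete the edges entering $s$ and the edges leaving $t$, and add $(t,s)$ with weight $g$. Run the ATSP algorithm on the shortest path distances of this strongly connected graph. Expand its output into a closed walk in that graph.
> 2. Delete all copies of $(t,s)$ from the walk, leaving a collection of $s$–$t$ walks in $G$. Shortcut them so that each inner vertex occurs exactly once overall. Discard paths without inner vertices.
> 3. While more than $k$ paths remain, replace $k$ of them by their lightest merge. Return a lightest merge of the remaining paths.

**Proof of Theorem 2.** Suppose first that

$$(1+\epsilon/2)\,OPT\le g\le(1+\epsilon)\,OPT. \tag{2}$$

Let $\Phi$ be the sum of $w(P)+g$ over the current paths $P$. The graph of Step 1 has a Hamiltonian cycle of weight $OPT+g$, and each walk in Step 2 corresponds to one deleted copy of $(t,s)$. So $\Phi\le\alpha(OPT+g)$ after Step 2.

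By Lemma 1, merging $k$ paths increases $\Phi$ by at most $k\cdot OPT-(k-1)g$. This is at most zero, by (2) and the choice of $k$. Since $OPT\le g$, Lemma 1 also shows that the final merge weighs at most $\Phi$. The output therefore weighs at most

$$\alpha(OPT+g)\le(2+\epsilon)\alpha\cdot OPT .$$

To meet (2), try $g=i\epsilon\, w(e)/2$ for all edges $e$ and all integers $0\le i\le 2n(1+\epsilon)/\epsilon$, and keep the best output. If $e$ is a heaviest edge of $P^*$, then $w(e)\le OPT\le n\,w(e)$, so one of the values tried for $e$ satisfies (2). For fixed $\epsilon$ there are polynomially many trials, and each takes polynomial time. ∎

## 3 A Simple Approximation Algorithm for ATSP

From now on $OPT$ is the least weight of a Hamiltonian cycle of $G$. By shortcutting, the optimum on any subset of $V$ is at most $OPT$. (A tour of a single vertex has no edges.)

A multiset $F$ of edges is *Eulerian* if every vertex has equal indegree and outdegree in $F$. Let $c(F)$ be the number of connected components of $(V,F)$, counting isolated vertices. By Euler's theorem, each component of an Eulerian $F$ has a closed walk that uses each of its edges once. In particular, if $c(F)=1$, then $F$ can be shortcut to a Hamiltonian cycle of weight at most $w(F)$. We call $F$ *2-regular* if all indegrees and outdegrees equal 2.

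### 3.1 Finding and Splitting a 2-Regular Multigraph

**Lemma 2 (cf. [7]).** *For $n\ge3$, one can find in polynomial time a 2-regular multiset $D$ with $w(D)\le2\,OPT$, all of whose components have at least three vertices.*

*Proof.* Compute an optimal solution $x$ of the linear program of [7]:

$$\min\sum_e w(e)x_e\quad\text{subject to}\quad \sum_{u\neq v}x_{uv}=\sum_{u\ne v}x_{vu}=1\ \ \forall v,\qquad x_{uv}+x_{vu}\le1\ \ \forall u\ne v,\qquad x\ge0.$$

As $n\ge3$, every Hamiltonian cycle is feasible, so $x$ weighs at most $OPT$. Next minimize $\sum_e w(e)z_e$ subject to

$$\sum_{u\ne v}z_{uv}=\sum_{u\ne v}z_{vu}=2\ \ \forall v,\qquad 0\le z_e\le\lceil 2x_e\rceil\ \ \forall e.$$

This is a minimum cost flow problem in the bipartite network with a tail copy and a head copy of each vertex. Its supplies, demands and capacities are integers, and $2x$ is feasible. So it has an integer optimum $z$, computable in polynomial time [10], of weight at most $2\,OPT$. Let $D$ contain $z_e$ copies of each edge $e$.

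There are no loops, so no component is a single vertex. A component $\{u,v\}$ would require $z_{uv}=z_{vu}=2$. Then $x_{uv}>\frac12$ and $x_{vu}>\frac12$, contradicting $x_{uv}+x_{vu}\le1$. ∎

**Lemma 3 (cf. [4, Lemma 4]).** *Let $D$ be 2-regular with $q$ components, each with at least three vertices. One can partition $D$ in polynomial time into Eulerian multisets $A$ and $B$ with $c(A)=q$ and $c(B)\le n-2q$.*

*Proof.* In each component we select either one cycle on at least three vertices or two vertex-disjoint cycles, in such a way that the remaining edges still connect the component. Let $B$ consist of the selected cycles and $A$ of the remaining edges. Then $c(A)=q$. Each selection lowers the number of components of $B$ by at least two, so $c(B)\le n-2q$.

Write an Euler tour of the component as a cyclic word, in which each vertex occurs exactly twice. A *petal* is a segment $yRy$ of this word in which the vertices of $R$ are distinct and different from $y$. It traces a cycle on at least two vertices. We use two facts.

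- Every segment that repeats a vertex contains a petal, namely a shortest subsegment joining two occurrences of one vertex.
- Replacing a petal $yRy$ by $y$ leaves a closed walk through the whole component, because each vertex of $R$ also occurs outside the petal.

Take any petal. If its cycle has at least three vertices, select it. Otherwise the petal is $vuv$, and the cyclic word has the form

$$v\,u\,v\;X\;u\;Y,$$

where the segments $X$ and $Y$ contain neither $u$ nor $v$.

If $X$ or $Y$ repeats a vertex, it contains a petal that is vertex-disjoint from $vuv$. Select both petals. Removing them still leaves a closed walk through the whole component.

If neither repeats a vertex, then every vertex other than $u$ and $v$ occurs once in $X$ and once in $Y$. The tour then splits into the cycles $u\,v\,X\,u$ and $u\,Y\,v\,u$. Each passes through the whole component, which has at least three vertices. Select one of them. ∎

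### 3.2 Recursing on Both Parts

> **Algorithm Tour$(V)$**
>
> 1. If $|V|\le22$, return an optimal tour, found by enumeration.
> 2. Compute $D$ by Lemma 2 and split it into $A$ and $B$ by Lemma 3.
> 3. For each $F\in\{A,B\}$, let $U_F$ contain one vertex from every component of $(V,F)$. Let $T_F$ be $F$ together with the edges of Tour$(U_F)$.
> 4. Both $T_A$ and $T_B$ are Eulerian and connected. Shortcut the lighter one to a Hamiltonian cycle and return it.

**Proof of Theorem 1.** Let $a=c(A)$ and $b=c(B)$ be the sizes of the two recursive instances. Lemma 3 gives $2a+b\le n$. Hence

$$a+b\le n-1\qquad\text{and}\qquad ab\le \frac{(2a+b)^2}{8}\le\frac{n^2}{8}.$$

The first inequality bounds the running time. By induction the algorithm makes at most $1+a+b\le n$ calls in total, including the initial one.

The second inequality gives the ratio, by induction on $n\ge3$. For $n\le22$ the output is optimal, and $\frac23\log_2 n\ge\frac23\log_2 3>1$. So let $n\ge23$.

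If $c(F)\le2$ for some $F\in\{A,B\}$, then Tour$(U_F)$ is optimal on $U_F$. Since $n>2^{9/2}$,

$$w(T_F)\le 2\,OPT+OPT\le\tfrac23\log_2 n\cdot OPT.$$

Otherwise the induction hypothesis applies to both recursive calls, and

$$
\begin{aligned}
w(T_A)+w(T_B)&\le w(D)+\tfrac23(\log_2 a+\log_2 b)\,OPT\\
&\le \Big(2+\tfrac23\log_2\frac{n^2}{8}\Big)OPT\;=\;\tfrac43\log_2 n\cdot OPT .
\end{aligned}
$$

The lighter of $T_A$ and $T_B$ therefore weighs at most $\frac23\log_2 n\cdot OPT$. ∎

Corollary 1 follows by applying Theorem 2 with $\alpha=\frac23\log_2 n$.
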